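\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

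\title[The price of {\L}ojasiewicz's inequality under sparsity]{The price of {\L}ojasiewicz's inequality for online learning under sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online convex optimization on the unit $\ell_1$-ball of $\R^d$ against $d_0$-sparse parameters, when the only curvature available is a {\L}ojasiewicz inequality for the cumulative loss around its minimizer. Gaillard and Wintenberger proposed this condition as a substitute for strong convexity in their regret bound of order $\sqrt{d_0d}\wedge\sqrt{d_0}\,T^{1/4}$, which lies halfway between the sparse and dense rates. We show that the substitution makes this intermediate rate unavoidable, whatever the computational budget. We determine the minimax regret up to constant factors for every growth exponent, except in one narrow range of the quadratic case where a factor of order at most $(\ln d)^{1/4}$ remains. Under quadratic growth and for long horizons it is $\sqrt{d_0d}\,\ln T$, even for smooth losses. An efficient algorithm attains the upper bounds. A second one adapts to the sparsity and to the growth at a logarithmic cost, and has regret $\tilde\cO(d_0)$ when the cumulative losses are strongly convex. If the minimizer is not required to be unique, sparsity saves at most logarithmic factors.
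\end{abstract}

\maketitle

\section{Introduction}

Let $\ell_1,\ell_2,\dots:\R^d\to\R$ be an arbitrary sequence of convex losses. In round $t$, a learner picks $\hat\theta_{t-1}$ in $\cB_1:=\{\theta\in\R^d:\|\theta\|_1\le1\}$, and the function $\ell_t$ is then revealed. Performance is measured by the cumulative regret
\[
 \Reg_T(\theta):=\sum_{t=1}^T\ell_t(\hat\theta_{t-1})-F_T(\theta),\qquad\text{where}\quad F_t:=\ell_1+\dots+\ell_t,
\]
against the parameters in $\Theta(d_0):=\{\theta\in\cB_1:\|\theta\|_0\le d_0\}$, for an integer $1\le d_0\le d$. A minimizer of $F_t$ over $\cB_1$ is called a \emph{leader}. It has no reason to be sparse.

For strongly convex losses, the algorithm BOA+ of Gaillard and Wintenberger \cite[Theorem~3.3]{GW18} ensures\footnote{The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the exponent $q$ introduced in Section~\ref{sec:minimax}. The symbols $\tilde\cO$ and $\tilde\Theta$ also hide logarithms and the Lipschitz and curvature constants. Numbering in \cite{GW18} refers to the first arXiv version.}
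\begin{equation}\label{eq:boa}
 \Reg_T(\theta)=\tilde\cO\Big(\min\big\{\sqrt T,\ \sqrt{d_0}\,T^{1/4},\ \sqrt{d_0d}\big\}\Big).
\end{equation}
This is the geometric mean of the dense rate $\sqrt T\wedge d$ and of the sparse rate $\sqrt T\wedge d_0$, which they obtain by an inefficient procedure. They add in \cite[Remark~3.1]{GW18} that strong convexity may be relaxed to a {\L}ojasiewicz inequality for $F_t$ around the leader. We ask what this relaxation costs: \emph{is growth around the leader as good as strong convexity for competing with sparse parameters?} The answer is negative. Under the relaxed condition, \eqref{eq:boa} is the minimax rate.

\medskip
\noindent\textbf{Related work.}
Growth conditions are a standard replacement for strong convexity. They preserve the linear convergence of first-order methods \cite{BNPS17,KNS16} and underlie restart schemes \cite{RA17}. Without sparsity, they also suffice for Follow the Leader (FTL) to have logarithmic regret. Huang et al.\ \cite{HLGS17} exploit this for linear losses on curved domains. Charikar et al.\ \cite{CPT26} characterize the dependence of the regret on the strong convexity constants of the cumulative losses, with a one-dimensional lower bound. These works do not restrict the comparator.

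Sparse regret bounds of order $\tilde\cO(d_0)$ follow from exponential weights for the square loss \cite{Ger13}, and more generally under weak exp-concavity \cite[Appendix~A]{GW18}. Efficient methods with similar rates exist for i.i.d.\ losses whose risk has a sparse minimizer \cite{ANW12,SWL14,GW17}. In that setting too a {\L}ojasiewicz inequality is enough \cite[Theorem~3.4]{GW18}. The best known obstruction to sparse fast rates is computational \cite{ZWJ14}. Ours applies to all algorithms.

For arbitrary sequences with growth around the leader, \eqref{eq:boa} is the only sparse fast rate we know of, and we know of no lower bound that involves the sparsity. The proof of \eqref{eq:boa} also uses weak exp-concavity of each loss, through \cite[Theorem~3.2]{GW18}. Under growth alone, the upper bound therefore needs a new argument as well.

\medskip
\noindent\textbf{Contributions and outline of the paper.}
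Section~\ref{sec:minimax} gives the minimax regret. It is the complexity of the \emph{sparse} class inside a ball whose radius is set by the \emph{dense} problem. The lower bounds use losses with a flat bottom, together with a dense noise that keeps the leader off the flat part.

Section~\ref{sec:algo} presents two algorithms. Like BOA+, they work on doubling sessions. The first restarts a betting procedure at the truncated leader and attains the upper bounds of Section~\ref{sec:minimax}. The second restarts it at an $\ell_1$-penalized leader and needs only the Lipschitz constant.

For quadratic curvature and $T\ge d^4$, we obtain the following picture. All three assumptions give FTL the same guarantee $\cO(d\ln T)$, but sparse comparators tell them apart.
\begin{center}
\begin{tabular}{ll}
\toprule
Assumption on the cumulative losses & Minimax regret against $\Theta(d_0)$\\
\midrule
strong convexity & $\tilde\cO(d_0)$\\
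quadratic growth around a single leader & $\Theta(\sqrt{d_0d}\,\ln T)$\\
quadratic growth around the set of leaders & $\tilde\Theta(d)$\\
\bottomrule
\end{tabular}
\end{center}

In short, we establish
\begin{itemize}[label={-},nosep,leftmargin=15pt]
\item the minimax regret for all growth exponents, logarithmic factors included, outside the range described in Remark~\ref{rem:gap} (Theorem~\ref{thm:main});
\item a lower bound linear in $d$ against $1$-sparse parameters when leaders are not unique (Proposition~\ref{prop:multiple});
\item two efficient algorithms, one tuned and one adaptive, that require no curvature of the individual losses (Theorems~\ref{thm:tuned} and~\ref{thm:adaptive}).
\end{itemize}

\section{Minimax regret under {\L}ojasiewicz's inequality}\label{sec:minimax}

Fix $q\ge2$ and $0<\mu\le G$. We work with two assumptions, required for all $t\le T$.
\begin{enumerate}[label={(A\arabic*)}]
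\item\label{A1} \emph{Lipschitz losses:} $\ell_t$ is convex and its subgradients on $\cB_1$ have sup-norm at most $G$.
\item\label{A2} \emph{{\L}ojasiewicz's inequality:} there is $\theta_t^*\in\cB_1$ such that
\[
 F_t(\theta)-F_t(\theta^*_t)\ge\mu t\,\|\theta-\theta_t^*\|_2^q\qquad\text{for all }\theta\in\cB_1 .
\]
\end{enumerate}
Assumption~\ref{A2} is the condition of \cite[Remark~3.1]{GW18} with exponent $\beta=2/q$ and constant $\mu^\beta$. The minimax regret is
\[
 \cV_T(d_0):=\inf_{\text{learner}}\ \sup_{(\ell_t)\text{ satisfying (A1--2)}}\ \sup_{\theta\in\Theta(d_0)}\E\big[\Reg_T(\theta)\big].
\]
Here the learner may randomize, knows all the parameters, and has unlimited computing power.

\subsection{The rate}
For real $m\in[1,d]$, let $\omega(m):=\sqrt{m\ln(ed/m)}$, the order of the Gaussian width of the $m$-sparse unit vectors. The function $\omega(m)$ is nondecreasing and $\omega(m)/\sqrt m$ is nonincreasing.

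\begin{definition}[critical radius]\label{def:rho}
For real $n\ge1$, let
\[
 \rho(n):=\max\big\{0<r\le1:\ \mu\sqrt n\,r^{q-1}\le G\,\omega(d\wedge r^{-2})\big\},\qquad
 \Psi(n):=G\sqrt n\,\rho(n)\,\omega\big(d_0\wedge\rho(n)^{-2}\big).
\]
\end{definition}

At $r=\rho(n)$, the growth $\mu nr^q$ balances the fluctuations of a random linear loss over all the points of $\cB_1$ of Euclidean norm $r$. This radius does not depend on $d_0$.

\begin{theorem}\label{thm:main}
Let $d\ge8$, $T\ge\ln(ed)$ and $\mu\le G/(2^{q+1}q)$. Put $L:=\ln(ed/d_0)$.
\begin{enumerate}[label=(\roman*)]
\item If $q>2$, or if $q=2$ and $\mu\sqrt T\le Gd$, then $\cV_T(d_0)\asymp\Psi(T)$.
\item If $q=2$ and $\mu\sqrt T>Gd$, then with $J:=1+\ln\big(\mu\sqrt T/(Gd)\big)$,
\[
 \frac{G^2\sqrt{d_0d}}{\mu}\Big(J+\sqrt{(d_0\wedge J)L}\Big)\ \lesssim\ \cV_T(d_0)\ \lesssim\ \frac{G^2\sqrt{d_0d}}{\mu}\Big(J+\sqrt{JL}\Big).
\]
The lower bound in (ii) holds even for losses whose gradients are $6\mu$-Lipschitz in Euclidean norm.
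\end{enumerate}
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower}, and the upper bounds are Theorem~\ref{thm:tuned}. Three special cases are worth writing out.

\emph{Quadratic growth, long horizon.} If $q=2$ and $\mu\sqrt T\ge Gd^2$, then $J\ge L$ and
\[
 \cV_T(d_0)\asymp\frac{G^2}{\mu}\sqrt{d_0d}\,\ln\frac{\mu\sqrt T}{G}.
\]
Competing with the coordinate axes alone already costs $\sqrt d\ln T$.

\emph{Quadratic growth, high dimension.} If $q=2$, $G\sqrt{\ln(ed)}\le\mu\sqrt T\le Gd$ and $d_0\le\rho(T)^{-2}$, then
\[
 \cV_T(d_0)\asymp G^{3/2}\sqrt{\frac{d_0}{\mu}}\;T^{1/4}\,\Big(\ln\frac{ed}{d_0}\Big)^{1/2}\Big(\ln\frac{eGd}{\mu\sqrt T}\Big)^{1/4}.
\]
For large $d$ this is the middle term of \cite[Theorem~3.3]{GW18}, down to its factor $(\ln d)^{3/4}$.

\emph{Slower growth.} If $\beta=2/q<1$ and $\mu\sqrt T\ge Gd^{q/2}$, then
\[
 \frac{\cV_T(d_0)}{T}\asymp\sqrt{\frac{d_0L}{d}}\,\Big(\frac{G^2d}{\mu^\beta T}\Big)^{\frac1{2-\beta}}.
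\]
The dimension enters with a positive power for every $\beta>0$. In contrast, it enters only logarithmically in the i.i.d.\ bound of \cite[Theorem~3.4]{GW18}, where the minimizers are sparse.

\begin{remark}\label{rem:gap}
The two sides of (ii) match unless $d_0<J<L$, which requires both $d_0<\ln(ed)$ and $d<\mu\sqrt T/G<d^2$. We have not closed the gap in this range. It is at most of order $L^{1/4}$, since $2\sqrt{JL}\le L^{1/4}(J+\sqrt L)$.
\end{remark}

\subsection{Losses with a flat bottom}
Here is an informal account of the lower bound for $q=2$ and $G=1$. Take independent vectors of random signs $\xi_t$, and let
\[
 \ell_t(\theta)=\mu\big(\|\theta\|_2-r\big)_+^2-\xi_t^\top\theta .
\]
Every learner has nonnegative expected loss. The best sparse point of the flat ball $\{\|\theta\|_2\le r\}$ has loss of order $-r\sqrt{Td_0L}$.

One may expect the flat ball to contradict \ref{A2}. However, $\xi_1+\dots+\xi_t$ has norm about $\sqrt{dt}$, so the leader lies at distance about $\sqrt{d/t}/\mu$ from that ball. When this distance is at least $r$, the penalty grows quadratically in every direction away from its tangent plane at the leader. We can thus afford $r\approx\sqrt{d/T}/\mu$, which gives a regret $\sqrt{d_0dL}/\mu$.

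The proof differs in three ways. It uses a noise for which \ref{A2} holds for every outcome and at every time. It handles the $\ell_1$ constraint, which is active in high dimension. Finally, it repeats the construction on nested balls to collect the factor $J$.

\subsection{Multiple leaders}
In the i.i.d.\ setting, a virtue of {\L}ojasiewicz's inequality is that it tolerates several minimizers. Here uniqueness is essential.

\begin{proposition}\label{prop:multiple}
Let $\mu\le G/4$. Replace \ref{A2} by the condition
\[
 F_t(\theta)-\min_{\cB_1}F_t\ge\mu t\dist\Big(\theta,\argmin_{\cB_1}F_t\Big)^2\qquad\text{for all }\theta\in\cB_1,\ t\le T,
\]
where the distance is Euclidean. Then the minimax regret against $\Theta(1)$ is at least $\frac1{144}\min\{G\sqrt T,G^2d/\mu\}$. On the other hand, FTL has regret at most $G^2d\ln(eT)/\mu$ against all of $\cB_1$.
\end{proposition}

The proof is in Appendix~\ref{app:multiple}. The sets of leaders it uses are segments.

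\section{Efficient algorithms in the unit \texorpdfstring{$\ell_1$}{l1}-ball}\label{sec:algo}

Both algorithms run on sessions $j=0,1,\dots$ of length $n_j:=2^j$. Session $j$ consists of the rounds $I_j:=\{2^j,\dots,\tau_j\}$, where $\tau_j:=(2^{j+1}-1)\wedge T$, and the last session is $N:=\lfloor\log_2T\rfloor$. Note that $\tau_j\ge n_j$. We write $h_j:=\theta^*_{\tau_j}$ for the leader at the end of session $j$, and $h_{-1}:=0$.

Neither algorithm needs to know $T$. Each takes one subgradient and $\cO(d)$ operations per round, plus one convex minimization per session, which we assume to be exact.

\subsection{Warmup: regret around a fixed center}
Algorithm~\ref{alg:bet} combines known tools. It applies a Gaussian potential in the manner of McMahan and Orabona \cite{MO14} to each coordinate, and uses the constraint reduction of Cutkosky and Orabona \cite{CO18}.

\begin{algorithm}[ht]
\caption{Coordinate-wise betting around a center}\label{alg:bet}
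\textbf{Inputs:} center $c\in\cB_1$, scales $a_1,\dots,a_d>0$, horizon $n$.\\
\textbf{Initialization:} $S_0:=0\in\R^d$ and $\Phi_t(x):=\frac{n}{\sqrt{n+t}}\exp\big(\frac{x^2}{2(n+t)}\big)$.\\
For $t=1,\dots,n$
\begin{itemize}[label={--},nosep]
\item set $z_{t,i}:=c_i+\frac{a_i}2\big(\Phi_t(S_{t-1,i}+1)-\Phi_t(S_{t-1,i}-1)\big)$ for $1\le i\le d$;
\item predict $\hat\theta_{t-1}:=z_t/\max\{1,\|z_t\|_1\}$ and get $g_t\in\partial\ell_t(\hat\theta_{t-1})$;
\item set $\gamma_t:=\frac12\big(g_t/G+\one_{\{\|z_t\|_1>1\}}\sign(z_t)\big)$ and $S_t:=S_{t-1}-\gamma_t$.
\end{itemize}
\end{algorithm}

\begin{lemma}\label{lem:bet}
Let $\varphi_a(x):=|x|\sqrt{\ln(1+|x|/a)}$. Under \ref{A1}, Algorithm~\ref{alg:bet} satisfies, for all $n'\le n$ and $\theta\in\cB_1$,
\[
 \Reg_{n'}(\theta)\le2G\sqrt n\sum_{i=1}^d\big(a_i+4\varphi_{a_i}(\theta_i-c_i)\big).
\]
\end{lemma}

We include a proof in Appendix~\ref{app:bet}. The lemma takes the place of the accelerable bound \cite[Theorem~3.2]{GW18}, and it requires only convexity.

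\subsection{Optimal regret by restarting at the truncated leader}
Let $\rho_j:=\rho(n_j)$. Call session $j$ \emph{late} if $q=2$ and $\mu\sqrt{n_j}>Gd$, and let $j_0$ be the first late session. Define
\begin{equation}\label{eq:w}
 w_j:=\begin{cases}\omega(d_0\wedge\rho_j^{-2})&\text{if $j$ is not late},\\[2pt]
 \sqrt{d_0\big(1+\frac{L-1}{j-j_0+1}\big)}&\text{if $j$ is late}.\end{cases}
\end{equation}
Algorithm~\ref{alg:tuned} borrows from BOA+ the idea of restarting near a hard truncation of the leader.

\begin{algorithm}[ht]
\caption{Restart at the truncated leader}\label{alg:tuned}
\textbf{Parameters:} $d_0,q,\mu,G$.\\
For each session $j=0,1,\dots$
\begin{itemize}[label={--},nosep]
\item let $A_j$ index $d_0$ coordinates of $h_{j-1}$ of largest absolute value;
\item set $c_{j,i}:=h_{j-1,i}\one_{\{i\in A_j\}}$ and $a_{j,i}:=\rho_jw_j\big(1/d+\one_{\{i\in A_j\}}/d_0\big)$;
\item run Algorithm~\ref{alg:bet} on $I_j$ with center $c_j$, scales $a_j$ and horizon $n_j$.
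\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:tuned}
Assume (A1--2). For all $T\ge1$ and $\theta\in\Theta(d_0)$, Algorithm~\ref{alg:tuned} satisfies
\[
 \Reg_T(\theta)\lesssim\begin{cases}\Psi(T)&\text{if $q>2$ or }\mu\sqrt T\le Gd,\\[2pt]
 G^2\mu^{-1}\sqrt{d_0d}\,\big(J+\sqrt{JL}\big)&\text{otherwise.}\end{cases}
\]
\end{theorem}

Assumption~\ref{A2} is used only through the following weighted form of the be-the-leader inequality \cite{KV05}, in which we keep the remainder.

\begin{lemma}\label{lem:btl}
Assume \ref{A2} and let $\kappa:=(1-2^{-1/q})^q$. For all $\theta\in\cB_1$ and $\epsilon_0\ge\dots\ge\epsilon_N\ge0$,
\[
 \sum_{j=0}^N\epsilon_j\sum_{t\in I_j}\big(\ell_t(h_j)-\ell_t(\theta)\big)\le-\kappa\mu\sum_{j=0}^N\epsilon_jn_j\|h_j-\theta\|_2^q .
\]
\end{lemma}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:tuned}]
Both results are proved in Appendix~\ref{app:tuned}. Take $q=2$ and $G=1$, ignore logarithms, and suppose that the leaders are at distance $r$ from $\theta$. On a session of length $n$, we compare the learner with $(1-\epsilon)\theta+\epsilon h_j$. This point is within $\ell_1$-distance about $(\sqrt{d_0}+\epsilon\sqrt d)r$ of the center. By Lemma~\ref{lem:btl}, it outperforms $\theta$ by an amortized amount $\epsilon\mu nr^2$. The session therefore costs
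\[
 \sqrt n\big(\sqrt{d_0}+\epsilon\sqrt d\big)r-\epsilon\mu nr^2\ \lesssim\ \frac1\mu\Big(\frac{d_0}\epsilon+\epsilon d\Big).
\]
In words, using a fraction $\epsilon$ of the curvature costs a fraction $\epsilon$ of the dense regret. The best $\epsilon$ gives the geometric mean.
\end{proof}

\subsection{Adaptive regret by restarting at the penalized leader}
Define
\[
 \Gamma_j:=8G\sqrt{n_j\ln(1+2dn_j)},\qquad\Lambda_j:=\sum_{i=0}^j(\Gamma_i+\Gamma_{i+1}),\qquad
 p_j\in\argmin_{\theta\in\cB_1}\big\{F_{\tau_j}(\theta)+\Lambda_j\|\theta\|_1\big\},
\]
and $p_{-1}:=0$. On session $j$, the second procedure runs Algorithm~\ref{alg:bet} with center $p_{j-1}$, horizon $n_j$ and all scales equal to $1/(dn_j)$. It does not depend on $d_0$, $q$ or $\mu$.

\begin{theorem}\label{thm:adaptive}
Assume \ref{A1} and let $\sigma:=G\sqrt{\ln(2dT)/T}$. The following hold for all $T$, all $d_0$ and all $\theta\in\Theta(d_0)$.
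\begin{enumerate}[label=(\roman*)]
\item Under \ref{A2}, with $K:=\ln(2T)$ if $q=2$ and $K:=1$ otherwise,
\[
 \frac{\Reg_T(\theta)}T\lesssim\sigma\min\bigg\{1,\ \sqrt{d_0}\Big(\frac\sigma\mu\Big)^{\frac1q},\ K\sqrt{d_0}\Big(\frac{\sigma\sqrt d}\mu\Big)^{\frac1{q-1}}\bigg\}.
\]
\item If $F_t-\mu t\|\cdot\|_2^2$ is convex on $\cB_1$ for all $t\le T$, then $\Reg_T(\theta)\lesssim G^2d_0\ln(2dT)\ln(2T)/\mu$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. Part (i) is within logarithmic factors of Theorem~\ref{thm:main}. Part (ii) shows that moving the curvature assumption from $\ell_t$ to $F_t$ costs no power of $d$. The factor $\sqrt d$ appears only when strong convexity is weakened to growth. The proof shows why: strong convexity survives the addition of an $\ell_1$ penalty, whereas growth need not.

\section*{Conclusion}
Against sparse parameters, growth of the cumulative loss around the leader is polynomially weaker than strong convexity, and the intermediate rate of \cite{GW18} is its exact price up to logarithms. Two questions remain. The first is the logarithmic gap of Remark~\ref{rem:gap}. The second arises because our hard losses are not exp-concave. For exp-concave losses satisfying \ref{A2}, exponential weights achieve $\tilde\cO(d_0)$, and we do not know whether a polynomial-time algorithm can improve on \eqref{eq:boa} by more than logarithmic factors.

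\appendix

\section{Properties of the critical radius and of \texorpdfstring{$\varphi$}{phi}}

Dividing the losses and $\mu$ by $G$, we assume $G=1$ in both appendices.

\begin{lemma}\label{lem:rho}
\begin{enumerate}[label=(\alph*)]
\item We have $\rho(1)=1$. If $\rho(n)<1$, the inequality in Definition~\ref{def:rho} is an equality at $r=\rho(n)$. For $n\le n'$,
\[
 (n/n')^{\frac1{2(q-1)}}\rho(n)\le\rho(n')\le\rho(n).
\]
\item If $q>2$ or $\mu\sqrt{n'}\le d$, then $\sum_{j\ge0:\,2^j\le n'}\Psi(2^j)\lesssim\Psi(n')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the defining inequality both sides are continuous in $r$, the left side is increasing and the right side is nonincreasing. The inequality holds for $n=r=1$, because $\mu\le1\le\omega(1)$. Its left side increases with $n$, and is unchanged when $(n,r)$ is replaced by $(n',(n/n')^{1/(2(q-1))}r)$. All the claims follow.

(b) Let $n\le n'$ and $x:=\rho(n)/\rho(n')\ge1$. Since $\omega$ is nondecreasing, $\Psi(n)\le x\sqrt{n/n'}\,\Psi(n')$. If $q>2$, then (a) gives $\Psi(n)\le(n/n')^{(q-2)/(2(q-1))}\Psi(n')$, and the sum is geometric.

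Let $q=2$ and $\mu\sqrt{n'}\le d$. Then $\rho(n')\ge d^{-1/2}$, and for $r\ge d^{-1/2}$ the defining inequality reads $\mu^2nr^4\le\ln(edr^2)$. If $\rho(n')=1$, then $x=1$. Otherwise, dividing the inequality at $n$ by the equality at $n'$ gives $x^4n/n'\le1+2\ln x\le2x$. In both cases $\Psi(n)\le2^{1/3}(n/n')^{1/6}\Psi(n')$, and the sum is again geometric.
\end{proof}

\begin{lemma}\label{lem:phi}
\begin{enumerate}[label=(\alph*)]
\item The quantity $\varphi_a(x)$ is nonincreasing in $a$. Moreover $\varphi_{\lambda a}(\lambda x)=\lambda\varphi_a(x)$ for $\lambda>0$, $\varphi_a(\lambda x)\le\lambda\varphi_a(x)$ for $0\le\lambda\le1$, and $\varphi_a(x+y)\le3\varphi_a(x)+3\varphi_a(y)$.
\item Let $0<m\le d'$, $r>0$, $Y\ge1$ and $a\ge r\sqrt m/d'$. If a vector $x$ satisfies $\|x\|_2\le rY$ and $\|x\|_1\le\sqrt m\,rY$, then
\[
 \sum_i\varphi_a(x_i)\le rY^{3/2}\sqrt{m\ln(ed'/m)} .
\]
\end{enumerate}
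\end{lemma}

\begin{proof}
The last claim of (a) follows from $|x+y|\le2\max\{|x|,|y|\}$ and $\varphi_a(2x)\le2\sqrt2\varphi_a(x)$. The others are immediate.

For (b), the function $f(y):=\sqrt{\ln(1+y)}$ is concave and increasing with $f(0)=0$, so $X\mapsto Xf(b/X)$ is nondecreasing for every $b\ge0$. For $x\ne0$, Jensen's inequality with weights $|x_i|/\|x\|_1$ gives
\[
 \sum_i\varphi_a(x_i)\le\|x\|_1f\Big(\frac{r^2Y^2}{a\|x\|_1}\Big)\le\sqrt m\,rYf\Big(\frac{Yd'}m\Big).
\]
We conclude with $\ln(1+Yd'/m)\le Y\ln(1+d'/m)\le Y\ln(ed'/m)$.
\end{proof}

\section{Proofs}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

We draw the losses at random, independently of the learner, among finitely many sequences that all satisfy (A1--2). Each loss is a nonnegative penalty plus an affine term that is centered given the past. Hence $\E[\ell_t(\hat\theta_{t-1})]\ge0$ for every learner, and
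\begin{equation}\label{eq:yao}
 \cV_T(d_0)\ge-\E[F_T(\theta)]
\end{equation}
for any $\theta\in\Theta(d_0)$ chosen in hindsight.

\medskip
\emph{Part 1 (the noise).}
Following \cite{ABRT08}, define the \emph{planar walk} in $\R^2$ by $Z_0=0$ and $Z_t=Z_{t-1}+\sigma_tv_t$. Here the $\sigma_t$ are independent uniform signs, and $v_t$ is a unit vector orthogonal to $Z_{t-1}$, chosen by a fixed rule. This is a martingale with $\|Z_t\|_2=\sqrt t$ for every outcome. We combine it with a block construction in the spirit of \cite{BPS09}. Let $d':=\lfloor d/2\rfloor$.

\begin{lemma}\label{lem:noise}
Let $d\ge8$, let $m\in[1,d]$ and let $n\ge\ln(ed)$ be an integer. There is a finitely valued martingale $(S_t)_{t\le n}$ with $S_0=0$ and increments in $[-1,1]^{d'}$ that has the following property. For every outcome and every $t\le n$, some vector $u$ with $\|u\|_2=1$ and $\|u\|_0\le m$ satisfies
\[
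 u^\top S_t\ge\frac{t\,\omega(m)}{24\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $k:=\lfloor m\wedge(d/8)\rfloor$, so that $m/16\le k\le m$ and $4k\le d'$. Let $b_0:=\lfloor\log_4(d'/k)\rfloor\ge1$ and $b:=b_0\wedge n$. Since $ed/m\le3ed'/k\le12e\cdot4^{b_0}$, we have $b\ge\ln(ed/m)/9$.

Cut the $n$ rounds into $b$ consecutive blocks of length at most $2n/b$, and run an independent planar walk $Z^{(l)}$ during block $l$. Let $t_l$ be the number of rounds of block $l$ that have elapsed at time $t$. To each of the $4^b$ words $(y_1,\dots,y_b)$ with letters in $\{(\pm1,0),(0,\pm1)\}$, assign its own group of $k$ coordinates. On that group, let every coordinate of $S_t$ equal $\sum_ly_l^\top Z^{(l)}_{t_l}$. Unused coordinates stay at zero. Choosing the best letter in each block gives a group with value at least
\[
 \sum_{l=1}^b\sqrt{t_l/2}\ge\sum_{l=1}^b\frac{t_l}{\sqrt{4n/b}}=\frac t2\sqrt{\frac bn}.
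\]
Take for $u$ the indicator of this group divided by $\sqrt k$.
\end{proof}

\emph{Part 2 (the bound $\Psi(T)$).}
Write $\rho:=\rho(T)$, $k:=d\wedge\rho^{-2}$ and $m:=d_0\wedge\rho^{-2}$. On two disjoint sets of $d'$ coordinates, run independent martingales from Lemma~\ref{lem:noise} with horizon $T$, one with sparsity parameter $k$ and one with $m$. Call $S_t\in\R^d$ the resulting martingale and $\xi_t$ its increments. With $r:=\rho/300$ and $\nu:=2^{q-1}\mu$, define
\[
 \phi(\theta):=\|\theta\|_2^q+r^q\big(\|\theta\|_1-1\big),\qquad\ell_t(\theta):=\nu\,\phi(\theta)_+-\tfrac12\xi_t^\top\theta .
\]
On $\cB_1$ the subgradients have sup-norm at most $\nu(q+1)+\frac12\le1$, so \ref{A1} holds.

To check \ref{A2}, let $\theta_t^*$ minimize $H_t(\theta):=\nu t\phi(\theta)-\frac12S_t^\top\theta$ over $\cB_1$. The parallelogram law and $q\ge2$ give
\[
 \Big\|\frac{x+y}2\Big\|_2^q+\Big\|\frac{x-y}2\Big\|_2^q\le\Big(\frac{\|x\|_2^2+\|y\|_2^2}2\Big)^{q/2}\le\frac{\|x\|_2^q+\|y\|_2^q}2 .
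\]
Comparing $\theta_t^*$ with the midpoint of $\theta_t^*$ and $\theta\in\cB_1$ therefore yields
\[
 H_t(\theta)-H_t(\theta_t^*)\ge2^{1-q}\nu t\|\theta-\theta_t^*\|_2^q=\mu t\|\theta-\theta_t^*\|_2^q .
\]
Now $F_t\ge H_t$, with equality where $\phi\ge0$. It is thus enough to prove $\phi(\theta_t^*)\ge0$.

Suppose that $\phi(\theta_t^*)<0$. Then $\|\theta^*_t\|_1<1$ and $\|\theta_t^*\|_2<r$. The constraint is inactive, so
\[
 \tfrac12S_t=\nu t\big(q\|\theta_t^*\|_2^{q-2}\theta_t^*+r^qz\big)\qquad\text{for some }\|z\|_\infty\le1 .
\]
Take the inner product with the $k$-sparse unit vector $u$ of Lemma~\ref{lem:noise}, for which $\|u\|_1\le\sqrt k\le1/r$. Using Definition~\ref{def:rho} in the last step, we get
\[
 \frac{\omega(k)}{48\sqrt T}\le\nu(q+1)r^{q-1}=\frac{q+1}{150^{q-1}}\,\mu\rho^{q-1}\le\frac{\omega(k)}{50\sqrt T}.
\]
This contradiction proves \ref{A2}.

Finally, let $u$ be the $m$-sparse unit vector of Lemma~\ref{lem:noise} at time $T$, and let $\theta:=ru/2$. Then $\|\theta\|_1\le r\sqrt m/2\le1/2$, so $\theta\in\Theta(d_0)$ and $\phi(\theta)\le r^q(2^{-q}-\frac12)\le0$. Hence $-F_T(\theta)\ge r\sqrt T\omega(m)/96\gtrsim\Psi(T)$, and \eqref{eq:yao} gives the lower bound in (i).

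\medskip
\emph{Part 3 (nested balls).}
Let $q=2$, $\mu\le1/16$ and $\mu\sqrt T>d$. As in the $\ln T$ lower bound of \cite{HK14}, we use geometrically growing stages. Set
\[
 t_0:=0,\qquad t_j:=4^{j-1}\lceil d^2/\mu^2\rceil,\qquad r_j:=\frac{\sqrt{d/t_j}}{50\mu}\qquad(j\ge1).
\]
Stage $j$ consists of the rounds $t_{j-1}<t\le t_j$. Let $M\ge1$ be the largest index with $t_M\le T$, so that $M\asymp J$. Any remaining rounds belong to stage $M+1$. Note that $r_{j+1}=r_j/2$ and $r_1\le1/(50\sqrt d)$.

The noise $\xi_t\in[-1,1]^d$ has two independent parts. Let $k:=\lfloor d/4\rfloor\ge d/8$. On the first $2k$ coordinates, it consists of $k$ identical copies of the increment of one planar walk, which is never restarted. If $P$ is the projection on these coordinates, then $\|P(\xi_1+\dots+\xi_t)\|_2=\sqrt{kt}$. On the last $d'$ coordinates, each stage $j\le M$ uses the increments of a new independent martingale, specified below, with final value $S^{(j)}$. That stage also determines a vector $u_j$, supported on those coordinates, with $\|u_j\|_2\le1$ and $\E[u_j]=0$. All other entries of the noise are zero.

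Put $c_1:=0$ and $c_{j+1}:=c_j+r_ju_j/2$. Then $Pc_j=0$ and
\begin{equation}\label{eq:nested}
 \|c_l-c_j\|_2\le r_j-r_l\qquad\text{for }l\ge j .
\end{equation}
During stage $j$, the loss is
\[
 \ell_t(\theta):=3\mu\big(\|\theta-c_j\|_2-r_j\big)_+^2-\tfrac12\xi_t^\top(\theta-c_j).
\]
Its gradient is $6\mu$-Lipschitz, and has sup-norm at most $6\mu(1+r_1)+\frac12\le1$ on $\cB_1$.

We now check \ref{A2} at a time $t$ of stage $j$. Let $\theta^*$ minimize $F_t$ over $\cB_1$. For $x\ge0$, $r>0$ and $0\le\alpha<1$, we have
\[
 (x-r)_+^2\ge\alpha x^2-\frac{\alpha r^2}{1-\alpha},\qquad\text{with equality if }\alpha=(1-r/x)_+ ,
\]
where $\alpha=0$ for $x=0$. Apply this to the penalty of each round $s\le t$, with the value $\alpha_s$ that gives equality at $\theta^*$. We obtain a quadratic minorant of $F_t$ on $\R^d$ that touches $F_t$ at $\theta^*$, and hence has the same gradient there. Let $W:=\sum_{s\le t}\alpha_s$. By first-order optimality,
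\[
 F_t(\theta)-F_t(\theta^*)\ge3\mu W\|\theta-\theta^*\|_2^2\qquad\text{for all }\theta\in\cB_1 .
\]
It remains to show that $3W\ge t$. Let $i:=\max\{j-1,1\}$.
\begin{itemize}[label={--},leftmargin=15pt]
\item If $\|\theta^*-c_i\|_2\ge2r_i$, then also $\|\theta^*-c_j\|_2\ge2r_j$ by \eqref{eq:nested}. So $\alpha_s\ge1/2$ for $t_{i-1}<s\le t$. Since $t_{i-1}\le t/4$, we get $W\ge3t/8$.
\item Otherwise $\|\theta^*\|_2\le2r_1$ by \eqref{eq:nested}, so $\|\theta^*\|_1<1$ and $\nabla F_t(\theta^*)=0$. Applying $P$ gives $6\mu W\|P\theta^*\|_2=\sqrt{kt}/2$. Moreover $\|P\theta^*\|_2\le2r_i\le4r_j\le4\sqrt{d/t}/(50\mu)$. Therefore $3W\ge\frac{50}{16}\sqrt{k/d}\,t\ge t$.
\end{itemize}

The comparator is $c_{M+1}\in\cB_1$. It pays no penalty, by \eqref{eq:nested}, and its loss in stage $M+1$ is zero. For $l>j$, the vector $u_l$ is centered and independent of $S^{(j)}$. Writing $\Delta_j:=t_j-t_{j-1}\ge3t_j/4$, we obtain
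\begin{equation}\label{eq:gain}
 -\E[F_T(c_{M+1})]=\frac14\sum_{j=1}^Mr_j\E\big[u_j^\top S^{(j)}\big],\qquad\text{with}\quad r_j\sqrt{\Delta_j}\gtrsim\frac{\sqrt d}\mu .
\end{equation}
We use two choices of $(S^{(j)},u_j)$. In both, $\|c_{M+1}\|_0\le d_0$.

\emph{A fixed support.} Fix $d_0\wedge d'$ of the last $d'$ coordinates, and in each round give them all the same fresh uniform sign. Let $u_j:=S^{(j)}/\|S^{(j)}\|_2$, with $u_j:=0$ if $S^{(j)}=0$. Khintchine's inequality gives $\E[u_j^\top S^{(j)}]\ge\sqrt{(d_0\wedge d')\Delta_j/2}$. So \eqref{eq:gain} is $\gtrsim M\sqrt{d_0d}/\mu$.

\emph{A growing support.} Let $M':=d_0\wedge M$ and $m:=d_0/M'$. In each stage $j\le M'$, take the martingale of Lemma~\ref{lem:noise} with horizon $\Delta_j\ge\ln(ed)$, together with its final vector $u$. Multiply both by the same independent uniform sign. In the other stages take $S^{(j)}=u_j=0$. Since $\omega(m)\ge\sqrt{mL}$, the quantity \eqref{eq:gain} is $\gtrsim M'\sqrt{dmL}/\mu=\sqrt{d_0dM'L}/\mu$.

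By \eqref{eq:yao}, the better of the two choices proves the lower bound in (ii). \qed

\subsection{Proof of Proposition~\ref{prop:multiple}}\label{app:multiple}
Let $\one:=(1,\dots,1)$ and let $e_1$ be the first basis vector. Write $\theta=y\one/d+\theta^\perp$ with $y:=\one^\top\theta$. The segment $C:=\{x(e_1-\one/d):|x|\le1/4\}$ is orthogonal to $\one$. With independent uniform signs $\sigma_t$, let
\[
 \ell_t(\theta):=\mu\dist(\theta,C)^2+\tfrac14\big(|y|-\tfrac14\big)_+-\tfrac14\sigma_ty .
\]
On $\cB_1$ the subgradients have sup-norm at most $2\mu+\frac12\le1$. With $S_t:=\sigma_1+\dots+\sigma_t$,
\[
 F_t(\theta)=\mu t\dist(\theta^\perp,C)^2+f_t(y),\qquad f_t(y):=\frac{\mu ty^2}d+\frac t4\Big(|y|-\frac14\Big)_+-\frac{S_ty}4 .
\]
Since $|S_t|\le t$, the minimizer $y_t$ of $f_t$ satisfies $|y_t|\le1/4$. The minimizers of $F_t$ over $\R^d$ thus form the segment $y_t\one/d+C$, which lies in $\cB_1$. The growth condition follows from $f_t(y)-f_t(y_t)\ge\mu t(y-y_t)^2/d$.

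Take $\theta:=r\sign(S_T)e_1$ with $r:=\frac1{12}\min\{1,d/(\mu\sqrt T)\}$. Then $\theta^\perp\in C$, and $\E|S_T|\ge\sqrt{T/2}$ gives
\[
 -\E[F_T(\theta)]\ge\frac{r\sqrt T}6-\frac{\mu Tr^2}d\ge\frac{r\sqrt T}{12}.
\]
The lower bound follows as in \eqref{eq:yao}.

For FTL, the regret against the best point of $\cB_1$ equals $\sum_t\Delta_t$, where $\Delta_t:=F_t(\hat\theta_{t-1})-\min_{\cB_1}F_t$. Let $\theta^*$ be the leader at time $t$ closest to $\hat\theta_{t-1}$, and let $x$ be their distance. Since $\hat\theta_{t-1}$ minimizes $F_{t-1}$, we have $\mu tx^2\le\Delta_t\le\ell_t(\hat\theta_{t-1})-\ell_t(\theta^*)\le\sqrt d\,x$. Hence $\Delta_t\le d/(\mu t)$. \qed

\subsection{Proof of Lemma~\ref{lem:bet}}\label{app:bet}
We have $\|\hat\theta_{t-1}-z_t\|_1=(\|z_t\|_1-1)_+$ and $\sign(z_t)^\top(z_t-\theta)\ge\|z_t\|_1-1$. Therefore
\[
 \ell_t(\hat\theta_{t-1})-\ell_t(\theta)\le g_t^\top(z_t-\theta)+(\|z_t\|_1-1)_+\le2\gamma_t^\top(z_t-\theta).
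\]
Fix a coordinate and drop its index. Let $x_t:=z_t-c$ and $v:=\theta-c$. For a centered Gaussian $\eta$ of variance $1/n$, we have $\Phi_t(x)=\sqrt n\,\E[e^{\eta x-\eta^2t/2}]$. Convexity of $\Phi_t$, the bound $|\gamma_t|\le1$ and $\cosh\eta\le e^{\eta^2/2}$ then give
\[
 a\Phi_t(S_t)\le\frac a2\big(\Phi_t(S_{t-1}+1)+\Phi_t(S_{t-1}-1)\big)-\gamma_tx_t\le a\Phi_{t-1}(S_{t-1})-\gamma_tx_t .
\]
Summing and writing $|S_{n'}|=2\sqrt n\,y$, we get
\[
 \sum_{t\le n'}\gamma_t(x_t-v)\le\sqrt n\Big(a+2|v|y-\frac a{\sqrt2}e^{y^2}\Big).
\]
Suppose that the last two terms have a positive sum. Since $y\le e^{(y^2-1)/2}$, this forces $e^{y^2/2}\le2|v|/a\le(1+|v|/a)^2$, and so $2|v|y\le4\varphi_a(v)$. In all cases the right side is at most $\sqrt n(a+4\varphi_a(v))$. We conclude by summing over the coordinates. \qed

\subsection{Proofs of Lemma~\ref{lem:btl} and Theorem~\ref{thm:tuned}}\label{app:tuned}
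Write $r_j:=\|h_j-\theta\|_2$.

\begin{proof}[Proof of Lemma~\ref{lem:btl}]
A nonnegative nonincreasing sequence is a nonnegative combination of indicators of initial segments. We may thus assume that $\epsilon_j=\one_{\{j\le M\}}$ for some $M\le N$. Put $h_j':=h_{j+1}$ for $j<M$, $h'_M:=\theta$, and $\delta_j:=\|h_j'-h_j\|_2$. Rearranging the sum and applying \ref{A2},
\[
 \sum_{j=0}^M\sum_{t\in I_j}\big(\ell_t(h_j)-\ell_t(\theta)\big)=-\sum_{j=0}^M\big(F_{\tau_j}(h'_j)-F_{\tau_j}(h_j)\big)\le-\mu\sum_{j=0}^Mn_j\delta_j^q .
\]
Since $r_j\le\delta_j+\dots+\delta_M$, Minkowski's inequality gives
\[
 \Big(\sum_{j=0}^Mn_jr_j^q\Big)^{1/q}\le\sum_{l\ge0}2^{-l/q}\Big(\sum_{j=0}^Mn_j\delta_j^q\Big)^{1/q}=\Big(\frac1\kappa\sum_{j=0}^Mn_j\delta_j^q\Big)^{1/q}.\qedhere
\]
\end{proof}

We turn to Theorem~\ref{thm:tuned}. Define
\[
 m_j:=d_0\wedge\rho_j^{-2},\qquad k_j:=d\wedge\rho_j^{-2},\qquad\epsilon_j:=\frac{w_j}{\omega(k_j)},\qquad B_j:=\sqrt{n_j}\rho_jw_j .
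\]
If $j$ is not late, then $B_j=\Psi(n_j)$. If $j$ is late, then $j\ge1$, $\rho_j=\sqrt{d/n_j}/\mu$, $m_j=d_0$ and $k_j=d$. The two formulas in \eqref{eq:w} agree at $j=j_0$.

The ratio $\omega(d_0\wedge x)/\omega(d\wedge x)$ is at most $1$ and is nonincreasing in $x$, and $w_j$ is nonincreasing over late sessions. Hence $1\ge\epsilon_0\ge\epsilon_1\ge\cdots$. Lemma~\ref{lem:rho}(a) gives $\rho_j/\sqrt2\le\rho_{j+1}\le\rho_j$. It follows that $w_{j+1}\le\sqrt2w_j$ and $B_{j+1}\le2B_j$.

\medskip
\emph{Part 1 (moving the comparator).}
Let $v_j:=(1-\epsilon_j)\theta+\epsilon_jh_j\in\cB_1$ and $Q:=\mu\sum_{j=0}^N\epsilon_jn_jr_j^q$. By convexity and Lemma~\ref{lem:btl},
\[
 \sum_{j=0}^N\sum_{t\in I_j}\big(\ell_t(v_j)-\ell_t(\theta)\big)\le-\kappa Q .
\]
Apply Lemma~\ref{lem:bet} to $v_j$ on session $j$, and split $v_j-c_j$ by Lemma~\ref{lem:phi}(a). Since $\sum_ia_{j,i}=2\rho_jw_j$,
\begin{equation}\label{eq:split}
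 \Reg_T(\theta)\le\sum_{j=0}^N\Big(4B_j+24\sqrt{n_j}\sum_{i=1}^d\Big[\varphi_{a_{j,i}}(\theta_i-c_{j,i})+\varphi_{a_{j,i}}\big(\epsilon_j(h_{j,i}-\theta_i)\big)\Big]\Big)-\kappa Q .
\end{equation}

\emph{Part 2 (cost of a session).}
Let $Y_j:=3\max\{1,r_{j-1}/\rho_j,r_j/\rho_j\}$. The center $c_j$ is a best $d_0$-sparse approximation of $h_{j-1}$. As in \cite{GW18}, this gives $\|\theta-c_j\|_2\le2r_{j-1}$. So both $\theta-c_j$ and $h_j-\theta$ have Euclidean norm at most $\rho_jY_j$, and
\[
 \|\theta-c_j\|_1\le2\wedge\big(2\sqrt{2d_0}\,r_{j-1}\big)\le\sqrt{m_j}\rho_jY_j,\qquad
 \|h_j-\theta\|_1\le2\wedge\big(\sqrt d\,r_j\big)\le\sqrt{k_j}\rho_jY_j .
\]
We apply Lemma~\ref{lem:phi}(b) with $Y=Y_j$ to the following vectors:
\begin{itemize}[label={--},leftmargin=15pt]
\item $\epsilon_j(h_j-\theta)$, with $(r,m,d')=(\epsilon_j\rho_j,k_j,d)$, using $a_{j,i}\ge\epsilon_j\rho_j\omega(k_j)/d$;
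\item $\theta-c_j$ if $j$ is not late, with $(r,m,d')=(\rho_j,m_j,d)$, using $a_{j,i}\ge\rho_j\omega(m_j)/d$;
\item the restriction of $\theta-c_j$ to $A_j$ if $j$ is late, with $(r,m,d')=(\rho_j,d_0,d_0)$, using $a_{j,i}\ge\rho_jw_j/d_0$ on $A_j$ and $w_j\ge\sqrt{d_0}$.
\end{itemize}
Each time, the resulting bound is at most $\rho_jw_jY_j^{3/2}$. Thus \eqref{eq:split} becomes
\begin{equation}\label{eq:master}
 \Reg_T(\theta)\le52\sum_{j=0}^NB_jY_j^{3/2}+24U-\kappa Q,\qquad U:=\sum_{\text{late }j\le N}\ \sum_{i\notin A_j}\sqrt{n_j}\,\varphi_{a_{j,i}}(\theta_i).
\end{equation}

Put $y_j:=r_j/\rho_j$. We have $r_{-1}\le1=\rho_0$, and for $j\ge1$ both $r_{j-1}/\rho_j\le\sqrt2y_{j-1}$ and $B_j\le2B_{j-1}$. Hence $\sum_jB_jY_j^{3/2}\lesssim\sum_jB_j(1+y_j^{3/2})$. If $\rho_j=1$, then $y_j\le2$. If $\rho_j<1$, the equality in Lemma~\ref{lem:rho}(a) shows that the $j$-th term of $Q$ is $B_jy_j^q$. Since $q>3/2$, we conclude that
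\begin{equation}\label{eq:absorb}
 52\sum_{j=0}^NB_jY_j^{3/2}-\frac{\kappa Q}2\lesssim\sum_{j=0}^NB_j .
\end{equation}
If $q>2$ or $\mu\sqrt T\le d$, no session is late. Then $U=0$, and Lemma~\ref{lem:rho}(b) gives $\Reg_T(\theta)\lesssim\Psi(T)$.

\medskip
\emph{Part 3 (late sessions).}
Let $q=2$ and $\mu\sqrt T>d$. The number $J'$ of late sessions is at most $1+\log_2(\mu^2T/d^2)\le3J$. Apply Lemma~\ref{lem:rho}(b) with $n'=d^2/\mu^2$, for which $\Psi(n')=\sqrt{d_0dL}/\mu$. This gives
\begin{equation}\label{eq:sumB}
 \sum_{j=0}^NB_j\lesssim\frac{\sqrt{d_0d}}\mu\Big(\sqrt L+\sum_{l=1}^{J'}\sqrt{1+L/l}\Big)\lesssim\frac{\sqrt{d_0d}}\mu\big(J+\sqrt{JL}\big).
\end{equation}

It remains to bound $U$ when $J'\ge1$. The point is that each coordinate of $\theta$ is paid for only once. Let $\epsilon:=\epsilon_N$, so that $\epsilon^2\ge d_0/d$ and $\epsilon^2\ge d_0L/(dJ')$. For each $i$, let $j(i)$ be the last late session $j\le N$ with $i\notin A_j$, and set $z_i:=\sqrt{n_{j(i)}}|\theta_i|$. If there is no such session, set $z_i:=0$. At most $d_0$ of the $z_i$ are nonzero.

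In late sessions, $\sqrt{n_j}a_{j,i}\ge\epsilon_j/\mu\ge\epsilon/\mu$. By Lemma~\ref{lem:phi}(a) and $\sum_{l\ge0}2^{-l/2}\le4$, we get $U\le4\sum_i\varphi_{\epsilon/\mu}(z_i)$. Moreover, since $c_j$ vanishes outside $A_j$,
\[
 \sum_iz_i^2\le\sum_{\text{late }j\le N}n_j\|\theta-c_j\|_2^2\le8\sum_{j=0}^Nn_jr_j^2\le\frac{8Q}{\mu\epsilon}.
\]
Let $x_i:=\mu\epsilon z_i$, and note that $\ln(1+x_i/\epsilon^2)\le L+x_i$. Then
\[
 24U-\frac{\kappa Q}2\le\frac1{\mu\epsilon}\sum_i\Big(96x_i\sqrt{L+x_i}-\frac\kappa{16}x_i^2\Big)\lesssim\frac{d_0L}{\mu\epsilon}\le\frac{\sqrt{d_0dJ'L}}\mu .
\]
Together with \eqref{eq:master}, \eqref{eq:absorb} and \eqref{eq:sumB}, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
Let $\lambda_j:=\Gamma_j+\Gamma_{j+1}$ and $\tilde F_j:=F_{\tau_j}+\Lambda_j\|\cdot\|_1$. With the convention $p_{N+1}:=\theta$, put
\[
 \delta_j:=\|p_{j+1}-p_j\|_2,\qquad E_j:=\tilde F_j(p_{j+1})-\tilde F_j(p_j)\ge0\qquad(0\le j\le N).
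\]

\emph{Part 1 (a bound without curvature).}
By Lemma~\ref{lem:bet}, the regret against $p_j$ on session $j$ is at most $2n_j^{-1/2}+\Gamma_j\|p_j-p_{j-1}\|_1$. We use the triangle inequality through $\theta$ and the bound $\sum_j2n_j^{-1/2}\le7\le\Gamma_1$. The sum of these regrets is then at most $\Lambda_0+\sum_j\lambda_j\|p_j-\theta\|_1$. The rearrangement used for Lemma~\ref{lem:btl} gives
\[
 \sum_{j=0}^N\Big(\sum_{t\in I_j}\big(\ell_t(p_j)-\ell_t(\theta)\big)+\lambda_j\big(\|p_j\|_1-\|\theta\|_1\big)\Big)=-\sum_{j=0}^NE_j .
\]
Therefore
\[
 \Reg_T(\theta)\le\Lambda_0+\sum_{j=0}^N\lambda_j\big(\|p_j-\theta\|_1+\|\theta\|_1-\|p_j\|_1\big)-\sum_{j=0}^NE_j .
\]
The bracket is at most $2\|\theta\|_1\le2$. As in the analysis of the Lasso \cite{BRT09}, the coordinates outside the support of $\theta$ cancel, so it is also at most $2\sqrt{d_0}\|p_j-\theta\|_2$. Now $\|p_j-\theta\|_2\le\delta_j+\dots+\delta_N$, and $x\mapsto1\wedge x$ is subadditive. Exchanging the sums yields
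\begin{equation}\label{eq:lasso}
 \Reg_T(\theta)\le\Lambda_0+\sum_{j=0}^N\Big(2\Lambda_j\big(1\wedge\sqrt{d_0}\,\delta_j\big)-E_j\Big).
\end{equation}
Note also that $\Lambda_j\lesssim\sqrt{n_j\ln(2dT)}$ for $j\le N$.

\medskip
\emph{Part 2 (strong convexity).}
Under the hypothesis of (ii), $\tilde F_j-\mu n_j\|\cdot\|_2^2$ is convex on $\cB_1$, so $E_j\ge\mu n_j\delta_j^2$. The $j$-th summand of \eqref{eq:lasso} is then at most $d_0\Lambda_j^2/(\mu n_j)$. Since $\Lambda_0\le\Lambda_0^2/\mu$, this proves (ii).

\medskip
\emph{Part 3 ({\L}ojasiewicz's inequality).}
Assume \ref{A2} and define
\[
 \bar\rho_j:=\min\bigg\{\Big(\frac{5\Lambda_j}{\mu n_j}\Big)^{\frac1q},\Big(\frac{5\sqrt d\,\Lambda_j}{\mu n_j}\Big)^{\frac1{q-1}}\bigg\}.
\]
If $v\in\cB_1$ and $x:=\|v-h_j\|_2>\bar\rho_j$, then
\begin{equation}\label{eq:far}
 \tilde F_j(v)-\tilde F_j(p_j)\ge\tilde F_j(v)-\tilde F_j(h_j)\ge\mu n_jx^q-\Lambda_j\big(1\wedge\sqrt d\,x\big)\ge4\Lambda_j\big(1\wedge\sqrt d\,x\big)>0 .
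\end{equation}
In particular $\|p_j-h_j\|_2\le\bar\rho_j$. Now let $x:=\|p_{j+1}-h_j\|_2$. If $x>\bar\rho_j$, then $\delta_j\le2x$, and \eqref{eq:far} shows that the $j$-th summand of \eqref{eq:lasso} is nonpositive. Otherwise $\delta_j\le2\bar\rho_j$. Since $\bar\rho_0\ge1$, we obtain
\[
 \Reg_T(\theta)\le5\sum_{j=0}^N\Lambda_j\big(1\wedge\sqrt{d_0}\,\bar\rho_j\big).
\]
Insert $\Lambda_j\lesssim\sqrt{n_j\ln(2dT)}$ and bound the minimum by each of its three arguments in turn. The summands are then proportional to $n_j^{1/2}$, $n_j^{1/2-1/(2q)}$ and $n_j^{1/2-1/(2(q-1))}$ respectively. These sums are geometric, except for the third one when $q=2$, which has $N+1\lesssim\ln(2T)$ equal terms. This proves (i). \qed

\end{document}
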